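# The Complexity and Approximability of Robust Extensible Bin Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In robust extensible bin packing, items are assigned to bins, an adversary enlarges the items within a total budget, and one pays for the open bins and the total overtime. Goldberg, Poss and Marmor showed that evaluating a given packing is NP-hard, and gave an approximation scheme for this evaluation. We determine the complexity and approximability of the packing problem itself for identical bins, with arbitrary item sizes, budget and overtime cost. Our main result is an efficient approximation scheme for the entire trade-off between bins and overtime. Given $k$, it finds a packing with at most $(1+\epsilon)k+2$ bins whose worst-case overtime is within a factor $1+\epsilon$ of the best achievable with $k$ bins. This yields a packing of cost at most $(1+\epsilon)\mathrm{OPT}+2$, and leads to a $3/2$-approximation. Unless P = NP, neither the constant $2$ nor the ratio $3/2$ can be lowered, and the scheme cannot be made fully polynomial, since even an additive error of $\mathrm{OPT}^{1-\kappa}$ is NP-hard to achieve for every $\kappa>0$. We also prove that the exact problem is $\Sigma_2^p$-complete.

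**Keywords:** Robust bin packing, extensible bin packing, budgeted uncertainty, approximation scheme, polynomial hierarchy.

## 1. Introduction

A hospital has to decide how many operating room shifts to staff, and which surgeries to place in each, before the surgery durations are known. Each shift has a fixed cost, and time beyond its regular length is paid as overtime. A cautious planner wants the plan whose cost is lowest in the worst plausible case.

Formally, there are $m$ items. Item $i\in[m]$ has a nominal size $\bar a_i$ and may grow by at most $\hat a_i$. The vector of deviations belongs to
$$
\mathcal U_\Omega=\Big\{0\le a\le \hat a \;\Big|\; \sum_{i\in[m]}a_i\le\Omega\Big\}.
$$
A bin has capacity $V$, costs $1$ to open, and is charged $c$ per unit of overtime. Minimizing the worst-case total cost is the *robust extensible bin packing* problem (REBP) of Goldberg et al. (2025). Their formulation allows bin-dependent overtime costs. We treat identical bins, which is the setting of their experiments and case study, and we let the planner open any number of them.

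The problem combines two that are well studied. Nominal extensible bin packing has constant-factor algorithms (Dell'Olmo et al., 1998) and asymptotic fully polynomial-time approximation schemes, or AFPTASes (Coffman and Lueker, 2006; Levin, 2022). Robust bin packing, where overtime is forbidden, has a $2$-approximation under $\mathcal U_\Omega$ (Bougeret et al., 2022). Under the related budget on the number of deviating items, Bougeret et al. (2021) give an efficient scheme for the robust makespan, and Denton et al. (2010) give a conservative formulation for worst-case overtime. In all of these approximation results, each bin can be assessed on its own. In (REBP) the bins compete for one budget, so the objective is itself the optimal value of a knapsack problem. Goldberg et al. (2025) prove that this inner problem is NP-hard, give a dynamic program and a fully polynomial-time approximation scheme (FPTAS) for it, and solve (REBP) by scenario generation. To our knowledge, no approximation guarantee was known for (REBP) itself, and its complexity class had not been determined.

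Our main contribution is an algorithm that, for any $k$, finds a packing with at most $(1+\epsilon)k+2$ bins and at most $1+\epsilon$ times the least worst-case overtime possible with $k$ bins (Theorem 3). Its running time is $f(\epsilon)L^{O(1)}$, where $L$ is the input length. It gives a cost of at most $(1+\epsilon)\mathrm{OPT}+2$ for every $c$. It also leads to a $3/2$-approximation, and to a $(1+\epsilon)$-approximation when $cV$ is polynomially bounded (Corollary 1).

Our second contribution is a set of matching lower bounds. The constants $2$ and $3/2$ are best possible (Proposition 1). There is no AFPTAS, and an additive error of $\mathrm{OPT}^{1-\kappa}$ is NP-hard to achieve (Theorem 2). Classical bin packing, by comparison, can be solved with additive error $O(\log \mathrm{OPT})$ (Hoberg and Rothvoss, 2017). Finally, (REBP) is $\Sigma_2^p$-complete (Theorem 1). Hence scenario generation cannot be replaced by an efficiently constructible compact mixed-integer program unless the polynomial hierarchy collapses; see Woeginger (2021) for this type of argument.

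The scheme must overcome two obstacles. The first is the coupling between bins. We show that, apart from an essentially one-dimensional case, a packing has a *core* of small total excess, and that all its other bins can be replicated without limit at almost no gain to the adversary. The construction uses the division of knapsack items by profit due to Ibarra and Kim (1975) and Lawler (1979). For related min-max knapsack problems, see Caprara et al. (2014) and Chen et al. (2022).

The second obstacle is that both the nominal and the peak load of a bin matter, possibly to exponential precision. This resembles two-dimensional vector packing, which has no asymptotic scheme (Woeginger, 1997; Ray, 2024) unless one capacity is enlarged (Bansal et al., 2016). We cannot enlarge the capacity, because $c$ may be huge. Instead we apply the linear grouping of Fernandez de la Vega and Lueker (1981) to the peak sizes and use a dichotomy. Either the grouping shrinks a bin so much that it can never overflow, and its nominal load becomes irrelevant. Or its large items lie so close to the group boundaries that a bounded number of values describes their peak sizes accurately enough.

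Section 2 expresses the worst-case overtime in terms of two numbers per bin. Section 3 proves the hardness results, and Section 4 develops the scheme. Two supporting proofs are placed in the appendix.

## 2. Formulation and Preliminaries

The data $\bar a,\hat a\ge0$ and $V,\Omega>0$ are integral, and $c>0$ is rational. The *peak size* of item $i$ is $b_i=\bar a_i+\hat a_i$. For a vector $x$ and an item set $B$, write $x(B)=\sum_{i\in B}x_i$. A *packing* $\mathcal B$ is a partition of $[m]$ into nonempty bins. The problem is
$$
\mathrm{OPT}=\min_{\mathcal B}\ |\mathcal B|+c\,T(\mathcal B),\qquad
T(\mathcal B)=\max_{a\in\mathcal U_\Omega}\sum_{B\in\mathcal B}\big(\bar a(B)+a(B)-V\big)_+ .\tag{REBP}
$$
Let $T_k$ be the least value of $T$ over packings with at most $k$ bins.

The *slack* and the *excess* of an item set $B$ are
$$
s(B)=V-\bar a(B),\qquad p(B)=b(B)-V .
$$
Either may be negative, and $p(B)\ge -s(B)$. A set with $p(B)\le0$ is *safe*. For a family $S$ of sets, let $s(S)$, $p(S)$ and $s_+(S)$ be the sums of $s(B)$, $p(B)$ and $(s(B))_+$ over $B\in S$. The *nominal overtime* of $S$ is $N(S)=s_+(S)-s(S)$.

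**Observation 1.** *For every packing $\mathcal B$,*
$$
T(\mathcal B)=\max_{S\subseteq\mathcal B}\ \min\{\Omega-s(S),\ p(S)\}.\tag{1}
$$

Indeed, a sum of positive parts is the largest sum over a subfamily $S$. For fixed $S$, the adversary can add $\min\{\Omega,p(S)+s(S)\}$ to $-s(S)$.

We use (1) to define $T$ for every finite family of item sets, allowing overlaps and repetitions. Call $B'$ an *$e$-copy* of $B$ if $\bar a(B')\le\bar a(B)+e$ and $b(B')\le b(B)+e$. The following facts are immediate from (1).

**Observation 2.** *Every family $\mathcal F$ satisfies $N(\mathcal F)\le T(\mathcal F)$. Deleting a member, splitting a member into disjoint parts, or adding a safe set does not increase $T$. Replacing a member by an $e$-copy increases $T$ by at most $e$.*

From Goldberg et al. (2025, Theorem 3 and Proposition 2) we use that, for a given packing, $T$ can be computed exactly in pseudo-polynomial time, and within a factor $1+\epsilon$ in time polynomial in $L$ and $1/\epsilon$.

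## 3. Complexity of (REBP)

Both theorems of this section rest on one construction, in which a packing selects the numbers of a subset sum instance. Let $\tau$ and $M$ be positive integers, and let $(z_j^0,z_j^1)$, $j\in[d]$, be pairs of integers in $[\tau]$. Put
$$
k=2dM,\qquad \Omega=\tau(\tau+1),\qquad V=8(k+1)\Omega,\qquad c=\frac{M}{2\tau}.
$$
For each index $j\in[d]$, create $M$ copies of each of the following four items.

| Item | Nominal size | Deviation |
|---|---|---|
| $A_j$ | $V/2+j\Omega$ | $\tau$ |
| $A'_j$ | $V/2+j\Omega$ | $0$ |
| $C_j^x$, for $x=0,1$ | $V/2-j\Omega-\tau z_j^x$ | $(\tau+1)z_j^x-\tau$ |

For a choice $x\in\{0,1\}^d$, consider the equation
$$
\sum_{j\in[d]}y_j\,z_j^{x_j}=\tau.\tag{2}
$$

**Lemma 1.**

*(i) If for some $x$ equation (2) has no solution $y\in\{0,\dots,M\}^d$, then $\mathrm{OPT}\le k+M/2-c$.*

*(ii) If for every $x$ it has a solution $y\in\{0,1\}^d$, then $\mathrm{OPT}\ge k+M/2$.*

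*Proof.* A bin $\{A_j,C_j^x\}$ has slack $\tau z_j^x$ and excess $z_j^x$. A family of such bins with total excess $z$ has value $\min\{\tau(\tau+1-z),z\}$ in (1). This equals $\tau$ if $z=\tau$, and is at most $\tau-1$ otherwise. A bin $\{A'_j,C_j^x\}$ has excess $z_j^x-\tau$, so it is safe.

For (i), pair the copies of $A_j$ with those of $C_j^{x_j}$, and the copies of $A'_j$ with those of $C_j^{1-x_j}$. This packing has $k$ bins and $T\le\tau-1$.

For (ii), note that the total nominal size is at least $kV-k\tau^2$. A packing with $k-e$ bins, $e\ge1$, therefore has $T\ge eV-k\tau^2\ge3e\tau$. Its cost is at least $k-e+3eM/2\ge k+M/2$. A packing with at least $k$ bins and $T\ge\tau$ also costs at least $k+M/2$. It remains to rule out a packing with $k+e$ bins, where $0\le 2e<M$, and $T<\tau$.

Call the $k$ items of the first two rows of the table *long*, and the other $k$ items *short*. A bin has nominal overtime at least $\tau$ if it contains three items, or two long items, or a long item and a short item of smaller index. So none of these occurs. Exactly $e$ bins contain no long item, and hence at most $2e$ short items lack a long partner.

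Fix $j$. At least $2jM-2e$ short items of index at most $j$ have a long partner, necessarily of index at most $j$. Thus at most $2e<M$ long items of index at most $j$ lack a short partner of index at most $j$. Some copy of $A_j$ therefore has such a partner, and that partner has index exactly $j$. Call it $C_j^{x_j}$. A binary solution of (2) for this $x$ gives $T\ge\tau$, a contradiction. ∎

**Theorem 1.** *The decision version of (REBP) is $\Sigma_2^p$-complete.*

*Proof.* By (1), the question is whether there exists a packing such that every subfamily satisfies an easily checked inequality. This gives membership.

For hardness, let $\varphi(X,Y)$ be a 3-CNF formula. It is $\Sigma_2^p$-complete to decide whether some assignment to $X$ leaves $\varphi$ unsatisfiable (Stockmeyer, 1976; Wrathall, 1976). Apply the textbook reduction to subset sum, with one decimal digit for each variable and each clause. The number of a literal has a $1$ at its variable and at each clause containing it. Each clause has two further numbers, with a single $1$ at that clause. The target $\tau$ has a $1$ at every variable and a $3$ at every clause. A set of literal numbers can be completed to $\tau$ by clause numbers exactly when it is a satisfying assignment.

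Form one pair from the two literal numbers of each variable in $X$, and pair every other number with itself. A choice $x$ then amounts to an assignment to $X$, and (2) has a binary solution exactly when this assignment extends to a satisfying one. Now apply Lemma 1 with $M=1$. ∎

For large $M$ the construction gives a large additive gap. An AFPTAS is an algorithm with cost at most $(1+\epsilon)\mathrm{OPT}+\mathrm{poly}(1/\epsilon)$ and running time polynomial in $L$ and $1/\epsilon$.

**Theorem 2.** *Unless P = NP, (REBP) has no AFPTAS, and for no $\kappa\in(0,1)$ does it have a polynomial-time algorithm with cost $\mathrm{OPT}+O(\mathrm{OPT}^{1-\kappa})$. This holds even if all numbers are encoded in unary.*

*Proof.* Take a 3-CNF formula with three distinct variables in each clause, and number its literals $1,\dots,R$. Put
$$
Q=3R^3+1,\qquad D=10Q^3,\qquad \tau=13D,\qquad e_i=i+Qi^2+Q^2i^3 .
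$$
A sum $e_h+e_i+e_l$ is less than $Q^3$. Its digits in base $Q$ are the first three power sums of $h,i,l$, so it determines the multiset $\{h,i,l\}$.

Give literal $i$ the number $2D+e_i$, and clause $\{h,i,l\}$ the number $7D-e_h-e_i-e_l$. Suppose that $\alpha$ literal numbers and $\beta$ clause numbers, with repetitions allowed, sum to $\tau$. There are at most six terms, each within $Q^3$ of $2D$ or $7D$. Hence $2\alpha+7\beta=13$, that is, $\alpha=3$ and $\beta=1$. By the previous paragraph, the three literals are those of the clause.

Pair the two literal numbers of each variable, and pair each clause number with itself. Read a choice $x$ as selecting the false literals. If $x$ satisfies the formula, then (2) has no nonnegative integer solution. Otherwise it has a binary solution. By Lemma 1, any algorithm that has error less than $c=M/(2\tau)$ whenever $\mathrm{OPT}\le3dM$ decides satisfiability. For polynomially bounded $M$, all data are polynomially bounded, so the cost of the returned packing can be computed exactly.

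An error of $O((3dM)^{1-\kappa})$ is less than $M/(2\tau)$ for some $M=O((d\tau)^{1/\kappa})$. For an AFPTAS, take $\epsilon=1/(12d\tau)$ and a polynomially bounded $M$ for which the additive term is less than $M/(4\tau)$. ∎

**Proposition 1.** *Unless P = NP, no polynomial-time algorithm has cost at most $\alpha\,\mathrm{OPT}+\beta$ for constants $\alpha\ge1$, $\beta\ge0$ with $4\alpha+\beta<6$.*

*Proof.* Take a partition instance with positive integers $z_i$ of sum $2H$. Put $V=H(H+1)$, $\Omega=H^2$ and $c=6$. For each $i$, create an item with $(\bar a,\hat a)=((H+1)z_i,0)$ and an item with $(\bar a,\hat a)=(z_i,\Omega)$. A bin never overflows exactly when its items are of one kind and their numbers $z_i$ sum to at most $H$. Any positive value of $T$ is at least $1$. So $\mathrm{OPT}\le4$ for a yes-instance, and $\mathrm{OPT}\ge6$ for a no-instance. ∎

## 4. An Approximation Scheme

Throughout this section, $1/\epsilon\ge20$ is an integer, and $f(\epsilon)$ denotes a computable function of $\epsilon$ alone, not always the same one. We divide all sizes and $\Omega$ by $V$, so that the capacity is $1$.

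Fix $k\le m$ and a packing $\mathcal B$ with at most $k$ bins and $T(\mathcal B)=T_k$. The algorithm guesses two numbers:

- a number $t$, either zero or a power of $1+\epsilon$, with $T_k\le t\le(1+\epsilon)T_k$;
- a number $\nu\in\{0,\epsilon t,\dots,t\}$ with $\nu\le N(\mathcal B)\le\nu+\epsilon t$.

Since $T_k$ is zero or lies between $1/V$ and $b([m])$, there are $O(L/\epsilon^2)$ guesses. Put
$$
W=\Omega+\nu-t .
$$

### 4.1 The one-dimensional case

We first dualize the budget, in the manner of Bertsimas and Sim (2003). For $\mu\in[0,1]$ and a packing $\mathcal A$, define
$$
w^\mu=\mu\bar a+(1-\mu)b,\qquad
\Lambda_\mu(\mathcal A)=\mu\Omega+\sum_{B\in\mathcal A}\big(w^\mu(B)-1\big)_+ .
$$
Let $\mathcal M$ consist of $0$, $1$, and the numbers $1/(1+\rho)$, where $\rho$ is a power of $1+\epsilon$ between $1/(2Vb([m]))$ and $V$. This range contains every positive ratio $s(B)/p(B)$ after it is rounded down to such a power. We have $|\mathcal M|=O(L/\epsilon)$.

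**Lemma 2.** *For every packing $\mathcal A$, we have $T(\mathcal A)\le\Lambda_\mu(\mathcal A)$ for all $\mu\in[0,1]$, and $\Lambda_\mu(\mathcal A)\le(1+\epsilon)(T(\mathcal A)+1)$ for some $\mu\in\mathcal M$.*

*Proof.* Since $w^\mu(B)-1=(1-\mu)p(B)-\mu s(B)$, linear programming duality gives
$$
\min_{\mu\in[0,1]}\Lambda_\mu(\mathcal A)=\max_{y\in[0,1]^{\mathcal A}}\min\Big\{\Omega-\sum_B y_Bs(B),\ \sum_B y_Bp(B)\Big\}.
$$
The right-hand side relaxes (1), which proves the first claim. It has an optimal solution with at most one fractional coordinate $y_B$. If $B$ is safe, rounding $y_B$ down loses nothing. Otherwise, rounding it up loses at most $1$, as $s(B)\le1$. So the minimum is at most $T(\mathcal A)+1$.

The minimum is attained at $0$, at $1$, or at a breakpoint $\mu=1/(1+\rho)$ with $\rho=s(B)/p(B)>0$. Rounding $\rho$ down to a power of $1+\epsilon$ raises $\mu$ by a factor of at most $1+\epsilon$, and does not increase $w^\mu$. ∎

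The next lemma concerns the nominal problem. Its proof uses standard tools and is given in Appendix A.

**Lemma 3.** *Given sizes $x\ge0$, one can find in time $f(\epsilon)L^{O(1)}$ a packing with at most $(1+2\epsilon)k+1$ bins whose overtime $\sum_B(x(B)-1)_+$ is at most that of every packing with at most $k$ bins.*

If $t\ge1/\epsilon$, then Lemma 2 gives some $\mu\in\mathcal M$ with $\Lambda_\mu(\mathcal B)\le(1+\epsilon)^2t$. If $W\le\epsilon t$, then $\Lambda_1(\mathcal B)=\Omega+N(\mathcal B)\le(1+2\epsilon)t$. In both cases, applying Lemma 3 to $w^\mu$ for a suitable $\mu\in\mathcal M$ gives a packing with $T\le(1+3\epsilon)t$. In Sections 4.2–4.4 we may therefore assume that
$$
t<1/\epsilon\qquad\text{and}\qquad W>\epsilon t.\tag{3}
$$

### 4.2 The core of a packing

The number $W$ acts as the capacity of the adversary's knapsack. First,
$$
S\subseteq\mathcal B\ \text{ and }\ s_+(S)<W\quad\Longrightarrow\quad p(S)\le t.\tag{4}
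$$
To see this, add to $S$ all bins of negative slack, which does not decrease $p(S)$. The new family has slack $s_+(S)-N(\mathcal B)<\Omega-t$, so by (1) its excess is at most $t$.

Second, every family $S$ with $N(S)\le\nu+\epsilon t$ satisfies
$$
\Omega-s(S)\le(1+\epsilon)t+W-s_+(S).\tag{5}
$$

We now select a subfamily $\mathcal C\subseteq\mathcal B$, called the *core*, and classify the other bins.

**Bins of excess above $t$.** Call a set *shielded* if its slack is at least $W$. By (4), every bin of $\mathcal B$ with excess above $t$ is shielded. None of these bins enters the core.

**Bins of excess in $(\epsilon t,t]$.** For $q=1/\epsilon+1,\dots,1/\epsilon^2$, let class $q$ consist of the bins with $(q-1)\epsilon^2t<p(B)\le q\epsilon^2t$. A class with fewer than $1/\epsilon$ bins enters the core entirely. Any other class is *full*, and its $1/\epsilon$ bins of least slack enter the core. These have total excess above $t$, so they have $s_+\ge W$ by (4). The largest slack $\sigma_q$ among them is thus at least $\epsilon W$.

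Call a set $B$ *dominated* if $p(B)\le q\epsilon^2t$ and $s(B)\ge\sigma_q$ for some full class $q$. All remaining bins of the classes are dominated.

**Bins of excess in $(0,\epsilon t]$.** Call these bins *minor*. If their total excess is at most $t$, they all enter the core, and we set $\mu=0$. Otherwise, sort them by nondecreasing $s(B)/p(B)$, and put into the core the shortest prefix of total excess above $t$. This prefix has $s_+\ge W$ by (4), so its last ratio $\rho$ is positive. Round $\rho$ down to a power $\rho'$ of $1+\epsilon$, and set $\mu=1/(1+\rho')$.

In both cases $\mu\in\mathcal M$. Write $w=w^\mu$, and call a set $B$ *free* if $w(B)\le1$. For $\mu>0$ this means $s(B)\ge\rho'p(B)$. Safe sets are free, and so are the minor bins outside the core.

Every bin outside the core is therefore shielded, dominated or free, and each of these properties passes to subsets. Every core bin has excess in $(0,t]$, and
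$$
p(\mathcal C)\le(\epsilon^{-2}-\epsilon^{-1})\,t/\epsilon+2t\le t/\epsilon^3.\tag{6}
$$
Call a set *harmless* if it is shielded, free, or an $\epsilon^3t$-copy of a dominated set.

**Lemma 4.** *If $\mathcal F$ consists of $\mathcal C$ and any number of harmless sets, then $T(\mathcal F)\le(1+6\epsilon)t$.*

*Proof.* Assign each added set to one of the three kinds of harmless set. By (3), a copy of a dominated set has slack at least $\epsilon W-\epsilon^3t\ge\epsilon W/2$. Shielded and free sets also have nonnegative slack. Hence $N(\mathcal F)\le\nu+\epsilon t$.

Let $S\subseteq\mathcal F$. If $s_+(S)\ge W-\epsilon t$, then (5) bounds its value in (1) by $(1+2\epsilon)t$. So assume $s_+(S)<W-\epsilon t$. Then $S$ contains no shielded set and at most $2/\epsilon$ copies of dominated sets. We turn $S$ into a subfamily of $\mathcal C$ while keeping $s_+<W$.

First, replace the copies one at a time by unused core bins of the corresponding full class. Each replacement raises $s_+$ by at most $\epsilon^3t$, so $s_+$ stays below $W$. An unused bin always exists, because the core bins of a full class together have $s_+\ge W$. Each replacement lowers the excess by at most $(\epsilon^2+\epsilon^3)t$, for a total of at most $3\epsilon t$. Let $P\ge0$ be the total excess of the core bins now in the family.

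Next, delete the added free sets, and let $y$ be the sum of their positive excesses. If $y>0$, then $\mu>0$, and the deleted sets had total slack at least $\rho y/(1+\epsilon)$. In that case, insert unused minor core bins for as long as the inserted excess stays at most $y/(1+\epsilon)$. Each of them has $(s(B))_+\le\rho\,p(B)$, so $s_+$ stays below $W$. In particular, the minor core bins are not exhausted, and the inserted excess is at least $y/(1+\epsilon)-\epsilon t$.

Applying (4) to the resulting family gives $P+y/(1+\epsilon)-\epsilon t\le t$. The original family thus has
$$
p(S)\le P+y+3\epsilon t\le(1+\epsilon)^2t+3\epsilon t\le(1+6\epsilon)t. \qquad ∎
$$

### 4.3 Templates

If $W<1$, put $u_i=\bar a_i/(1-W)$. If $W\ge1$, put $u_i=0$ when $\{i\}$ is shielded, and $u_i=\infty$ otherwise. A nonempty set $B$ is then shielded exactly when $u(B)\le1$. Define the *price* of item $i$ by
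$$
v_i=\min\{1,u_i,w_i\}.
$$
The vectors $u,w,v$ are determined by the guesses $t,\nu,\mu$. The algorithm does not need to know the core or the thresholds $\sigma_q$.

Call item $i$ *critical* if $\{i\}$ is neither shielded, free nor dominated. A critical item lies in a core bin, and has $v_i=1$ and $1<w_i\le b_i\le1+t$.

**Observation 3.** *A set $R$ of noncritical items can be packed in polynomial time into at most $2v(R)+2$ harmless bins.*

To do so, give each item of price $1$ its own bin. Pack the other items with $v_i=u_i$ by next fit with sizes $u$, and the rest by next fit with sizes $w$.

A *template* is a list of bins, each of which may have three kinds of components:

- *fixed items*, which are placed in the bin in advance;
- *slots*, each of which is a set of items and can receive one item from that set;
- one *pool*, which is associated with a vector $x\in\{u,w,b\}$, and can receive items with $x_i\le\epsilon$ subject to at most two linear capacity constraints.

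A *filling* places each nonfixed item in a slot or a pool, or *rejects* it. Its price is the total price of the rejected items. Fractional fillings are the solutions of the corresponding linear program. They can be rounded by the vertex argument of Lenstra et al. (1990).

**Lemma 5.** *Suppose that a template has at most $k$ pools, at most $E$ distinct slots, and a fractional filling of price $C$. Then a filling of price at most $C+2\epsilon k+2E$ can be found in polynomial time.*

*Proof.* Merge identical slots into one capacity constraint, and compute an optimal vertex. Besides the assignment equations, there are at most $2k+E$ constraints. So at most $2k+E$ items are split, and we reject them all.

A split item with a share in a pool has price at most $\epsilon$. Suppose there are $j$ other split items. Their positive variables give at least $2j$ linearly independent columns, which meet only $j$ assignment rows and $E$ slot rows. Thus $j\le E$. The price increases by at most $\epsilon(2k+E)+E$. ∎

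### 4.4 Rounding an optimal packing

The following lemma is the main step of the proof.

**Lemma 6.** *Given $k,t,\nu,\mu$, one can list $f(\epsilon)$ templates in time $f(\epsilon)L^{O(1)}$ such that, if the guesses are correct, one of them has the following properties.*

*(a) It has at most $(1+3\epsilon)k$ bins, at most $k$ pools, and at most $\epsilon k$ distinct slots.*

*(b) All critical items are fixed.*

*(c) It has a fractional filling of price at most $16\epsilon k$.*

*(d) The bins of any filling, together with any number of harmless sets, have $T\le(1+7\epsilon)t$.*

*Proof.* We transform $\mathcal B$ into a template together with a fractional filling, and count the possible outcomes along the way.

Label a bin outside the core *shielded* if its excess is above $t$, *dominated* if its excess is in $(\epsilon t,t]$, and *free* otherwise. Core bins and dominated bins are *sensitive*. The *measure* of a bin is $u$ if it is shielded, $w$ if it is free, and $b$ if it is sensitive. Each measure is at least $v$, and each bin has load at most $1+t\le2/\epsilon$ in its measure. In particular, $v([m])\le2k/\epsilon$. If $t=0$, there are no sensitive bins and no critical items.

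Let $k_0\ge\epsilon^{-7}$ be a constant depending only on $\epsilon$, to be fixed in Step 4. We define a number $\eta$ and give each sensitive bin a *scale* $\delta$.

- If $k\ge k_0$, then $\eta=\epsilon^6$. Dominated bins have scale $t$, and core bins have scale $t/(\epsilon^5k)$, which is at most $\epsilon$.
- If $k<k_0$, then $\eta=\epsilon^3/k_0$, and all sensitive bins have scale $t$.

In both cases,
$$
\eta\delta\le\epsilon^3t\ \text{ for dominated bins},\qquad \eta\delta\le\epsilon t/k\ \text{ for core bins}.\tag{7}
$$

**Step 1: Critical items.** If $k<k_0$, put $Z=\emptyset$ and skip this step.

Otherwise, divide the items with $w_i>1$ and $b_i\le1+t$ into at most $\epsilon^{-2}$ parts, according to the value of $\lceil(b_i-1)/(\epsilon^2t)\rceil$. Within a part, the critical items are those whose nominal size exceeds some threshold. In order of nonincreasing $\bar a_i$, they therefore form a prefix, of length at most $2k/\epsilon$. Round each length up to a multiple of $\lceil\epsilon^3k\rceil$, stopping at the end of the part, and let $Z$ be the union of the extended prefixes. There are $f(\epsilon)$ possibilities for $Z$. It contains all critical items and at most $\epsilon k$ others.

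Fix each item of $Z$ in a bin of its own. Then *dissolve* every core bin that had excess above its scale or contained a critical item: delete the bin and reject its remaining items.

By (6), at most $\epsilon^2k$ core bins have excess above their scale. Each contains at most $2/\epsilon$ critical items and has total price at most $2/\epsilon$. Any other dissolved bin has peak load at most $1+\epsilon$. It therefore contains exactly one critical item, and its other items have total price at most $\epsilon$. So this step adds at most $3\epsilon k$ bins and a price of at most $3\epsilon k$.

For every $k$, each remaining sensitive bin now has peak load at most $1+\delta$.

**Step 2: Large items.** An item of a remaining bin of $\mathcal B$ is *large* if its size in the measure of that bin exceeds $\epsilon$, and *small* otherwise. A bin has at most $r=2/\epsilon^2$ large items. Put
$$
Y=\{i\notin Z\mid v_i>\epsilon^3\}.
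$$
Then $|Y|\le2k/\epsilon^4$, and guesses that violate this bound are abandoned. Reject the large items outside $Y$, at a price of at most $rk\epsilon^3=2\epsilon k$.

**Step 3: Pools.** There are three cases for a sensitive bin.

- If $\delta>\epsilon$, give the bin a pool for items with $b_i\le\epsilon$. Bound the nominal and peak loads of the pool by those of the bin's small items, each rounded up to a multiple of $\eta\delta/2$.
- If $\delta\le\epsilon$ and the small items have total peak size at most $\epsilon$, reject them. The bin has no pool.
- Otherwise, fractionally reject small items of total peak size $\epsilon$. The peak load of the bin is now at most $1$. Relabel it *safe*, keeping the measure $b$. It is no longer sensitive.

Give each shielded, free or safe bin a pool in its own measure. The capacity is the load of its small items, rounded down to a multiple of $\epsilon$. Reject the surplus fractionally.

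This step adds a price of at most $2\epsilon k$. There are $f(\epsilon)$ possible pools, since loads are at most $2/\epsilon$ and every rounding unit is at least $\eta\epsilon/2$.

If $k<k_0$, we finish by fixing each remaining large item in its bin. This includes all critical items. As $k$ and $|Y|$ are bounded, there are $f(\epsilon)$ possible templates. Steps 4 and 5 apply only when $k\ge k_0$.

**Step 4: Slots.** For a vector $x$ and an integer $g$, sort $Y$ by nondecreasing $x_i$ and cut it into consecutive groups of $g$ items, the last possibly smaller. Let $D_{x,g}(i)$ be the union of the groups preceding that of $i$. We use the following form of linear grouping.

> $(*)$ For any $Y'\subseteq Y$, all but $g$ items of $Y'$ can be placed in the slots $D_{x,g}(i)$, $i\in Y'$.

Indeed, the slot of $i$ can take the item that comes $g$ places before $i$ within $Y'$.

Let $g=\lceil\epsilon k\rceil$, so that there are at most $G=2/\epsilon^5$ groups. In a shielded, free or safe bin with measure $x$, replace each large item $i$ by the slot $D_{x,g}(i)$. In every filling, such a bin has load at most $1$ in its measure.

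For sensitive bins, consider the groups for $x=b$. Define the *gap* $\gamma_i$ as $b_i$ minus the least peak size in the group of $i$. Every item of $D_{b,g}(i)$ has peak size at most $b_i-\gamma_i$. Let $B$ be a sensitive bin with scale $\delta$.

*Case 1: Some large item of $B$ has gap at least $2\delta$.* Replace each large item $i$ of $B$ by the slot $D_{b,g}(i)$. In every filling, the peak load is at most $1+\delta-2\delta+\eta\delta/2\le1$. The bin is then safe, whatever the nominal sizes of the new items are.

*Case 2: All large items of $B$ have gap less than $2\delta$.* Put $\theta=\eta\delta/(2r)$. Let the *cell* $K(i)$ consist of the items $j$ in the group of $i$ with $\lfloor\gamma_j/\theta\rfloor=\lfloor\gamma_i/\theta\rfloor$. Only the first $4r/\eta$ cells of each group can occur. Over both scales, there are thus at most $J=8Gr/\eta$ relevant cells.

Put $g'=\lceil\epsilon k/J\rceil$, and replace each large item $i$ of $B$ by the slot $K(i)\cap D_{\bar a,g'}(i)$. An item in this slot has nominal size at most $\bar a_i$ and peak size at most $b_i+\theta$. Allowing for the pool, every filling turns $B$ into an $\eta\delta$-copy of itself.

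To refill the slots, apply $(*)$ once for each $x\in\{u,w,b\}$, to the items that were replaced by slots $D_{x,g}$. Then apply it once for each scale and cell, to the items of Case 2 with that scale and cell. At most $3g+Jg'$ items are left over, and we reject them.

Both $J$ and the number of possible slots depend only on $\epsilon$, because $\eta=\epsilon^6$ here. Choose $k_0$ so that both are at most $\epsilon k_0$. This step then adds a price of at most $4\epsilon k+3+J\le6\epsilon k$.

**Step 5: Multiplicities.** Apart from the singletons of $Z$, each bin is now described by a *pattern*, consisting of at most $r$ slots and at most one pool. The possible patterns can be listed from the guesses and $Z$. Their number is at most some $\Pi$ that depends only on $\epsilon$.

Delete at most $\epsilon^2k$ bins so that the multiplicity of every pattern is a multiple of $\lceil\epsilon^2k/\Pi\rceil$, and reject their contents. Each has load at most $3/\epsilon$ in its measure, so this adds a price of at most $3\epsilon k$. There are at most $(\Pi/\epsilon^2+1)^\Pi$ possible vectors of multiplicities, and we list them all.

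**Verification.** Properties (a) and (b) hold by construction. The five steps have a total price of at most $(3+2+2+6+3)\epsilon k$, which is (c).

For (d), by (7), each nonempty bin of a filling is one of the following:

- a harmless set;
- an $(\epsilon t/k)$-copy of an undissolved core bin, with each core bin used at most once;
- a single critical item from a dissolved core bin.

These bins, together with any further harmless sets, are obtained from a family as in Lemma 4 by splitting members, deleting members, and taking at most $k$ such copies. Observation 2 gives $T\le(1+6\epsilon)t+\epsilon t$. ∎

### 4.5 The algorithm

**Algorithm 1.** The input is an instance of (REBP), an integer $k$, and $\epsilon$.

1. For each $\mu\in\mathcal M$, compute a candidate packing by applying Lemma 3 to $w^\mu$.
2. For each guess $(t,\nu,\mu)$ satisfying (3), list the templates of Lemma 6. Fill each template by Lemma 5, and pack the rejected items by the rule of Observation 3. Add the resulting packings to the candidates.
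3. Among the candidates with at most $(1+43\epsilon)k+2$ bins, return one of least estimated overtime, using an estimate between $T$ and $(1+\epsilon)T$.

**Theorem 3.** *For every $k$ and $\epsilon>0$, a packing with at most $(1+\epsilon)k+2$ bins and worst-case overtime at most $(1+\epsilon)T_k$ can be computed deterministically in time $f(\epsilon)L^{O(1)}$.*

*Proof.* The running time of Algorithm 1 follows from Lemmas 3, 5 and 6. Consider the correct guesses. If (3) fails, then Section 4.1 gives a candidate with at most $(1+2\epsilon)k+1$ bins and $T\le(1+3\epsilon)t$.

If (3) holds, take the template of Lemma 6. Lemma 5 finds a filling of price at most $20\epsilon k$, in which no critical item is rejected. By Observation 3, the rejected items occupy at most $40\epsilon k+2$ harmless bins. This candidate has at most $(1+43\epsilon)k+2$ bins and $T\le(1+7\epsilon)t$.

In both cases, the output has $T\le(1+7\epsilon)(1+\epsilon)^2T_k\le(1+43\epsilon)T_k$. Rescaling $\epsilon$ completes the proof. ∎

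The algorithm does not use $c$. One run for each $k\in[m]$ therefore gives a list of packings that serves all overtime costs at once.

**Corollary 1.** *For (REBP) one can compute a packing of cost at most*

*(i) $(1+\epsilon)\mathrm{OPT}+2$, in time $f(\epsilon)L^{O(1)}$;*

*(ii) $\tfrac32\mathrm{OPT}$, in polynomial time;*

*(iii) $(1+\epsilon)\mathrm{OPT}$, in time polynomial in $L$ and $cV$ for each fixed $\epsilon$.*

*Proof.* See Appendix B. ∎

By Proposition 1, the constant $2$ in (i) and the ratio in (ii) are optimal unless P = NP. By Theorem 2, the function $f$ cannot be polynomial in $1/\epsilon$.

## 5. Conclusion

For identical bins, robust extensible bin packing is $\Sigma_2^p$-complete, yet its trade-off between bins and worst-case overtime can be approximated to any accuracy at the expense of two extra bins. This additive loss is unavoidable, as is a superpolynomial dependence on $1/\epsilon$. Our function $f$ is very large, so the scheme does not compete with scenario generation on practical instances.

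We have not settled the case of bin-dependent overtime costs, which contains a further difficulty. Take items that exactly fill $k$ bins, set $\hat a_i=\Omega=V$, and make overtime expensive in $k$ bins and prohibitive in all others. Every packing into these $k$ bins has $T=V+N$. An approximation scheme would thus have to find a nominal packing of total overtime $O(\epsilon V)$, independently of $k$. We do not know whether this is possible in polynomial time.

## References

Bansal, N., Eliáš, M., Khan, A. (2016). Improved approximation for vector bin packing. *Proc. SODA*.

Bertsimas, D., Sim, M. (2003). Robust discrete optimization and network flows. *Mathematical Programming* 98.

Bougeret, M., Dósa, G., Goldberg, N., Poss, M. (2022). Constant-ratio approximation for robust bin packing with budgeted uncertainty. *SIAM Journal on Discrete Mathematics* 36.

Bougeret, M., Jansen, K., Poss, M., Rohwedder, L. (2021). Approximation results for makespan minimization with budgeted uncertainty. *Theory of Computing Systems* 65.

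Caprara, A., Carvalho, M., Lodi, A., Woeginger, G. J. (2014). A study on the computational complexity of the bilevel knapsack problem. *SIAM Journal on Optimization* 24.

Chen, L., Wu, X., Zhang, G. (2022). Approximation algorithms for interdiction problem with packing constraints. arXiv:2204.11106.

Coffman, E. G., Lueker, G. S. (2006). Approximation algorithms for extensible bin packing. *Journal of Scheduling* 9.

Dell'Olmo, P., Kellerer, H., Speranza, M. G., Tuza, Z. (1998). A 13/12 approximation algorithm for bin packing with extendable bins. *Information Processing Letters* 65.

Denton, B. T., Miller, A. J., Balasubramanian, H. J., Huschka, T. R. (2010). Optimal allocation of surgery blocks to operating rooms under uncertainty. *Operations Research* 58.

Fernandez de la Vega, W., Lueker, G. S. (1981). Bin packing can be solved within $1+\epsilon$ in linear time. *Combinatorica* 1.

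Goldberg, N., Poss, M., Marmor, Y. N. (2025). Robust extensible bin packing and a convex knapsack problem. arXiv:2510.23765.

Hoberg, R., Rothvoss, T. (2017). A logarithmic additive integrality gap for bin packing. *Proc. SODA*.

Ibarra, O. H., Kim, C. E. (1975). Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM* 22.

Lawler, E. L. (1979). Fast approximation algorithms for knapsack problems. *Mathematics of Operations Research* 4.

Lenstra, H. W. (1983). Integer programming with a fixed number of variables. *Mathematics of Operations Research* 8.

Lenstra, J. K., Shmoys, D. B., Tardos, É. (1990). Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming* 46.

Levin, A. (2022). Approximation schemes for the generalized extensible bin packing problem. *Algorithmica* 84.

Ray, A. (2024). There is no APTAS for 2-dimensional vector bin packing: Revisited. *Information Processing Letters* 183.

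Stockmeyer, L. J. (1976). The polynomial-time hierarchy. *Theoretical Computer Science* 3.

Woeginger, G. J. (1997). There is no asymptotic PTAS for two-dimensional vector packing. *Information Processing Letters* 64.

Woeginger, G. J. (2021). The trouble with the second quantifier. *4OR* 19.

Wrathall, C. (1976). Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science* 3.

## Appendix A. Proof of Lemma 3

Reducing a size above $1$ to $1$ changes the overtime of all packings by the same amount, so assume $x_i\le1$. Let $N^*$ be the least overtime with at most $k$ bins, and note that $N^*\ge x([m])-k$.

If $x([m])\ge2k$, fill $k-1$ bins to a load in $[1,2)$ and put the rest into the last bin. The overtime is $x([m])-k$, which is optimal. So assume $x([m])<2k$. Then at most $2k/\epsilon$ items are *large*, meaning $x_i>\epsilon$.

Sort the large items by nonincreasing size, and put $g=\lfloor\epsilon k\rfloor+1$. Give each of the first $g-1$ its own bin. Cut the others into consecutive groups of $g$, and round each size up to the largest in its group. There are at most $2/\epsilon^2$ rounded sizes. Each rounded item is no larger than the original item $g-1$ places before it. So the rounded items have a packing into $k$ bins with overtime at most $N^*$.

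Minimizing their overtime is equivalent to maximizing the sum of $\min\{1,\text{load}\}$ over the bins. For this objective, it suffices to select at most $k$ bins of load less than $2$ from the available items, and to place the unused items arbitrarily. There are $f(\epsilon)$ types of such bins. This is an integer program with $f(\epsilon)$ variables, which can be solved in time $f(\epsilon)L^{O(1)}$ (Lenstra, 1983).

Restore the original sizes, and add the small items one at a time to a least loaded bin among the $k$. If all $k$ loads end up at least $1$, the overtime is at most $x([m])-k\le N^*$. Otherwise, every small item entered a bin of load less than $1$. Removing the last small item from each bin then leaves only the overtime of the large items, which is at most $N^*$. The removed items fit into $\lceil\epsilon k\rceil$ new bins without overtime. At most $(1+2\epsilon)k+1$ bins are used in total. ∎

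## Appendix B. Proof of Corollary 1

Let an optimal packing have $k$ bins, so that its overtime is $T_k$. In each part we try all values of $k$, and compare the resulting packings using an estimate between $T$ and $(1+\epsilon)T$.

**(i)** This follows directly from Theorem 3, after rescaling $\epsilon$.

**(ii)** Fix $\epsilon=1/20$. It suffices to find a packing with at most $3k/2$ bins and $T\le\frac54T_k$. The case $k=1$ is trivial. For $k\ge4$, Theorem 3 applies, since $\lfloor(1+\epsilon)k+2\rfloor\le3k/2$.

For $k\in\{2,3\}$, we find a packing with at most $k+1$ bins and $T\le(1+3\epsilon)t$, in the notation of Section 4. Section 4.1 does this if (3) fails, so assume (3). Give the measure $u$ to every bin of $\mathcal B$ with slack at least $W$, and the measure $b$ to the others. The latter have excess at most $t$ by (4). Each bin has at most $2/\epsilon^2$ large items, so we can guess and fix all large items in polynomial time. Give each shielded bin a pool whose capacity is its exact remaining capacity in the measure $u$.

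Suppose first that at most one bin is shielded. Treat the others as sensitive bins in Step 3 of Lemma 6, with $\delta=t$ and $\eta=\epsilon/3$. Allow only items with $b_i\le\epsilon$ to be rejected, at price $b_i$. There is a fractional filling of price at most $6\epsilon$. An optimal vertex splits at most six items. Each has a share outside the shielded pool, and so has $b_i\le\epsilon$. The split and rejected items thus have total peak size at most $12\epsilon$, and fit into one safe bin. By (5), the unshielded bins of $\mathcal B$ together with any shielded sets have $T\le(1+\epsilon)t$. Passing to $(\epsilon t/3)$-copies adds at most $\epsilon t$.

Suppose now that at least two bins are shielded, so that at most one is not. Give that bin a pool that limits its total peak load to $1+t$ and its total nominal load to $1+\nu+\epsilon t$. Allow no rejections. The packing $\mathcal B$ shows that the linear program is feasible, and a vertex splits at most four items. Each has a share in a shielded pool, and so has $u_i\le\epsilon$. They fit into one new shielded bin. A subfamily containing a shielded bin has value at most $(1+\epsilon)t$ by (5), and any other subfamily has excess at most $t$.

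**(iii)** We return to the original units. If $\mathrm{OPT}\ge2/\epsilon$, then (i) gives a cost of at most $(1+2\epsilon)\mathrm{OPT}$. Otherwise $k<2/\epsilon$ and $T_k<2/(\epsilon c)$.

Round all $\bar a_i$ and $b_i$ up to multiples of $\epsilon/(cm)$. By (1), this raises the cost of every packing by an amount between $0$ and $\epsilon\le\epsilon\,\mathrm{OPT}$. The optimal packing still has $T<3/(\epsilon c)$.

Run a dynamic program over the items that records the nominal and peak loads of the $k$ bins. Discard states with a nominal load above $V+3/(\epsilon c)$, and record peak loads above this value as $\infty$. Each load takes $O(m(cV+1/\epsilon)/\epsilon)$ values, so the number of states is polynomial for fixed $\epsilon$. Evaluating (1) on a final state gives an upper bound on $T$, and this bound is exact whenever $T<3/(\epsilon c)$. The best final state therefore yields a packing of cost at most $(1+\epsilon)\mathrm{OPT}$. Rescaling $\epsilon$ completes the proof. ∎
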